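\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\cw}{\mathit{cw}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nb}{\overline{N}}

\title{How Lock-free Retry Loops Can Avoid Congestion Collapse:\\
Timed and Untimed Back-off under Random Arbitration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether back-off can keep the latency of a lock-free retry loop bounded when the number $P$ of threads grows and the total rate $\lambda$ of operations stays fixed. We use a slotted form of the model of Atalar, Renaud-Goud and Tsigas. Every Read or CAS on the shared word takes one slot, waiting requests are served in random order, the critical work takes a constant number $\cw$ of slots, and values do not repeat.

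For memoryless parallel work and every $\lambda>0$, we prove two lower bounds on the mean latency. It is $\Omega(P)$ for every policy that observes only whether the word has changed and depends neither on $P$ nor on earlier operations. This includes exponential back-off. It is $\Omega(\log P)$ for every policy driven by CAS outcomes, even with knowledge of $P$ and unlimited memory.

Our main result is a lock-free policy in which threads time their own accesses and every moment of the latency is bounded independently of $P$. It needs no knowledge of $P$, no common clock and no shared control data, and the rate of the random arrivals may vary adaptively below $\lambda$. For every $\cw$ it supports some positive $\lambda$. For large enough $\cw$ it supports any fixed fraction $\rho<1$ of the hardware limit $1/(\cw+2)$. The results are asymptotic, and the constants are far from practical.
\end{abstract}

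\section{Introduction}

A typical lock-free operation reads a shared word, computes a new value, and tries to install it with a compare-and-swap (CAS). It starts over if another thread has changed the word in the meantime. Such retry loops are the core of common stacks, queues and counters, and they are usually combined with some form of back-off.

Atalar, Renaud-Goud and Tsigas~\cite{ART16} explain the performance of these loops through two kinds of conflict. A \emph{logical} conflict makes a CAS fail. A \emph{hardware} conflict makes an access wait for the cache line, a delay that they call \emph{expansion}. They derive throughput estimates from this model, and use them to design an adaptive back-off that is steered by the number of failed retries. Their evaluation is experimental, with up to eight threads. It leaves open whether any back-off can keep the cost of contention bounded when the threads are numerous.

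We study this question when the parallel work between operations grows in proportion to the number $P$ of threads. Operations are then requested at a fixed total rate $\lambda$. If $\lambda$ is below the hardware limit, one might expect a latency independent of $P$. The obstacle is that the two conflicts feed each other. A long queue for the cache line makes most CASs fail, and every failure generates further requests. Even looking at the word in order to detect congestion adds to the queue.

We work with a single word whose values do not repeat, constant critical work $\cw$, and unit-cost Reads and CASs that are served one at a time in random order. We obtain three results.

\begin{itemize}
\item Suppose that a policy observes only whether the word has changed, and depends neither on $P$ nor on earlier operations. With memoryless parallel work, its mean latency is $\Omega(P)$ at every rate $\lambda>0$ (Theorem~\ref{th:fixed}). This covers the plain loop and constant, linear and exponential back-off.
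\item Suppose that the delays are chosen from the outcomes of the thread's own CASs. Even if the policy knows $P$ and $\lambda$ and remembers all earlier operations, its mean latency in the same environment is $\Omega(\log P)$ (Theorem~\ref{th:log}).
\item A private stopwatch removes both barriers. There is a lock-free policy, independent of $P$ and of earlier operations, whose latency has all moments bounded uniformly in $P$ (Theorem~\ref{th:main}). Arrivals must be random, but their rate may vary adaptively below $\lambda$. The admissible $\lambda$ is positive for every $\cw$, and its ratio to the hardware limit tends to $1$ as $\cw$ grows.
\end{itemize}

Expansion is therefore a source of information as well as a cost. Our policy sleeps longer after a longer wait. The difficulty is that the sleepers come back. They might keep the queue long enough to make most retries fail, yet too short to send anyone into a longer sleep. We let returning threads stay in the queue for as long as the word does not change. Occasionally this gathers the whole backlog into one very long queue, whose length tells all threads to sleep much longer. A single successful CAS then releases them. We prove that this way out of a congested state is far more likely than the way into it.

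Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} defines the model. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:up} presents and analyzes the timed policy.

\section{Related Work}\label{sec:rel}

Exponential back-off was studied for spin locks by Anderson~\cite{And} and for lock-free objects by Herlihy~\cite{Her}. Dice, Hendler and Mirsky~\cite{DHM} compare contention management schemes for CAS experimentally. Alistarh, Censor-Hillel and Shavit~\cite{ACS} bound by $O(\sqrt P)$ the expected time between successes of a saturated retry loop under a uniform scheduler. The birthday effect in their analysis, which also appears in the expansion formula of~\cite{ART16}, is what makes successes rare in our Lemma~\ref{lem:collapse}. Ben-David and Blelloch~\cite{BB} analyze exponential back-off and an adaptive alternative under an adversarial scheduler. Bender et al.~\cite{BBF} construct long-lived CAS registers with latency $O(\log P)$ with high probability. They allow arbitrary invocation patterns, but their algorithm knows $P$, their reads do not queue, and the bound concerns one CAS, which may fail. Their results and ours are incomparable.

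On a multiple-access channel with Poisson arrivals, Aldous~\cite{Ald} proved that binary exponential back-off is unstable at every positive rate. Goldberg and Lapinskas~\cite{GL} recently extended this to all back-off protocols. Theorem~\ref{th:fixed} is an analogue for retry loops. Its proof is much simpler, because a cache line queues the requests that a channel would discard. For $n$ senders and small enough rates, Raghavan and Upfal~\cite{RU} obtain expected delay $O(\log n)$. Goldberg et al.~\cite{GMPS} obtain constant expected delay, using either a common clock or a bound on $n$. Self-sustaining retry storms are known in systems research as metastable failures~\cite{BACZ}.

Several ingredients of our policy have precedents. Delay is a classical congestion signal~\cite{Jain}. Busy signals are used in~\cite{BFGY}, and successes serve as synchronization signals in~\cite{BKKP}; in both works listening consumes no channel capacity. In~\cite{BBF}, one change of a word releases all the processes that are polling it. The induction over widely separated scales follows a pattern familiar from G\'acs~\cite{Gacs}.

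\textbf{\textit{Comparison with the conflict-based analyses:}} The papers~\cite{ART15,ART16} estimate the throughput of a given loop, using approximations that they validate by measurement. We keep their two conflicts, analyze the resulting process without approximation, and ask what back-off can achieve. For small $\lambda$, the average-based estimate of~\cite{ART16} predicts a bounded number of threads inside the plain retry loop. Theorem~\ref{th:fixed} shows that this prediction fails in our model when $P$ is large and the execution is long. Our constants are far too weak for this to conflict with their measurements.

\section{Preliminaries}\label{sec:pre}

\subsection{System Settings}

Each of $P$ threads alternates between a \emph{parallel section} and an \emph{operation} on a shared word $\AP$. Time is divided into slots. As in the constructive approach of~\cite{ART16}, a Read and a CAS have the same cost and the cache line is granted uniformly at random. We assume that both kinds of access queue for the line.

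More precisely, threads post requests at the beginning of a slot, and each thread has at most one request pending. If any request is pending, the slot is \emph{busy} and the arbiter serves one pending request, chosen uniformly. The \emph{wait} of a request is the number of slots from its posting to its service, both included. Reads and failed CASs return the value of $\AP$.

An operation posts a Read in the slot in which it starts. To update $\AP$, it takes a value that it has obtained, spends $\cw\ge0$ slots on the critical work, and posts a CAS. The CAS succeeds if $\AP$ still holds that value, and this completes the operation. Nothing else modifies $\AP$, and $\AP$ never takes the same value twice. Two successes are thus at least $\cw+2$ slots apart, so the throughput is at most $1/(\cw+2)$.

A \emph{policy} decides which requests an operation posts, and when. It may also pad the parallel section with a pause, as the back-off of~\cite{ART16} does. We place this pause just after the successful CAS and count it as time outside the parallel section.

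\subsection{Environments and Metrics}

All threads begin in the parallel section. In a \emph{dynamic environment of rate $\lambda$}, each thread that is in its parallel section tosses a coin in every slot to decide whether it starts an operation. Given the past, these coins are independent. Their probabilities may depend on the whole past, but they sum to at most $\lambda$. In the \emph{steady environment}, every probability is $\lambda/P$. This is the slotted form of exponential parallel work with mean $P/\lambda$.

Let $N_t$ be the number of threads outside the parallel section at the end of slot $t$, and put
\[ \Nb=\liminf_{n\to\infty}\frac1n\sum_{t\le n}\Ex N_t . \]
In the steady environment, $\lambda(1-\Ex N_t/P)$ operations start in slot $t+1$ on average. The throughput is therefore $T=\lambda(1-\Nb/P)$. Following Little's law, the \emph{mean latency} is $\Nb/T$, which is at least $\Nb/\lambda$.

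\subsection{A Tail Bound}

\begin{lemma}\label{lem:ch}
Suppose that, given the past, $X_t$ is a sum of independent Bernoulli variables with total mean $g_t$. Let $S_w=\sum_{t\le w}X_t$ and $G_w=\sum_{t\le w}g_t$. For every $\epsilon\in(0,1]$ there is $\gamma>0$, with $\gamma=1$ for $\epsilon=1$, such that for all $k>0$,
\[
\Pro\bigl(\exists w: S_w\ge(1+\epsilon)G_w+k\bigr)\le e^{-\gamma k},\qquad
\Pro\bigl(\exists w: S_w\le G_w/2-k\bigr)\le e^{-k}.
\]
\end{lemma}
\begin{proof}
For $z>0$, the process $z^{S_w}e^{-(z-1)G_w}$ is a nonnegative supermartingale. Apply the maximal inequality with $z=e^\gamma$, where $e^\gamma-1\le(1+\epsilon)\gamma$, and with $z=1/e$.
\end{proof}

When a bound on a conditional probability holds only while some condition lasts, we apply the lemma, or Markov's inequality, to the count stopped at the first violation of that condition.

\section{Untimed Back-off}\label{sec:low}

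In this section the environment is steady, $\lambda>0$ and $\cw$ are fixed, and $P$ is large.

\subsection{Collapse}

Let $\mu=\lambda/48$ and $m=\lceil1/\mu\rceil$. Regard the private coins of the policy as tossed in advance. A thread in its parallel section is \emph{$\tau$-eager} if its next operation is certain to behave as follows: each of its first $m$ accesses either completes the operation or is followed by a new request within $\tau$ slots.

\begin{lemma}\label{lem:collapse}
There is a constant $C_\lambda$ such that, for every integer $\tau\in[1,\sqrt P]$, there is an integer $u=u(P,\tau)$ with the following property. Under any policy, if at least $P/4$ threads are $\tau$-eager at the end of slot $t$, then $N_{t+u}\ge P/50$ with conditional probability at least $e^{-C_\lambda\tau}$.
\end{lemma}
\begin{proof}
Put $h=\lceil2/\mu\rceil$, $Q=\lceil4h/\mu\rceil$ and $n=\tau+Q+5$. Mark the next operation of every eager thread. With probability $e^{-O(n)}$, exactly two marked operations start in each of the next $n$ slots. At least $n$ of them have then not been served at all. Condition on this, and consider the following $W=\lfloor P/\lambda\rfloor$ slots.

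Until $P/16$ further marked operations have started, they start at rate at least $\lambda/8$. By Lemma~\ref{lem:ch}, except with probability $e^{-2}$, at least $3\mu w-2$ of them start in the first $w$ slots, for every $w\le W$.

Next we count the successes in the first $w$ slots, assuming that each of these slots has at least $Q$ pending requests. At most $w/h+1$ successes have no other success in the preceding $h$ slots. If the last success is at most $h$ slots old, at most $h$ operations have obtained the current value, so the slot contains a success with probability at most $h/Q\le\mu/4$. Except with probability $e^{-2}$, there are at most $\mu w/2+2$ successes of this second kind, for all such $w$. The total is at most $\mu w+3$.

Call a marked operation \emph{live} if it has started, was not served in the initial $n$ slots, is unfinished, and has been served fewer than $m$ times. At most $w/m\le\mu w$ operations are served $m$ times in $w$ slots. After $w$ slots, the number of live operations is therefore at least
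\[ n+(3\mu w-2)-(\mu w+3)-\mu w=\tau+Q+\mu w. \]
A live operation that has no request pending in the next slot was served in one of the last $\tau$ slots. So that slot again has at least $Q$ pending requests. By induction, the bound holds up to $w=W$, where it exceeds $P/50$. Take $u=n+W$.
\end{proof}

\subsection{Fixed Policies}

A policy is \emph{fixed} if all operations run the same randomized program with fresh coins, and the program depends neither on $P$ nor on earlier operations. Its delays must be almost surely finite, and any pause is drawn independently. A fixed policy is \emph{untimed} if the only thing that the program learns from an access is whether $\AP$ has changed since the previous access of the operation. It may poll with additional Reads.

\begin{theorem}\label{th:fixed}
In the steady environment of any rate $\lambda>0$, every fixed untimed policy has $\Nb\ge\beta P$ for some $\beta>0$ and all large $P$. Its mean latency is $\Omega(P)$, and its throughput is at most $(1-\beta)\lambda$.
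\end{theorem}
\begin{proof}
The first $m$ accesses have at most $2^m$ sequences of outcomes. Hence there is a constant $\tau$ such that the coins of an operation make its thread $\tau$-eager with probability at least $9/10$. These coins are independent of the execution until the operation starts. Given $N_t\le P/4$, Markov's inequality shows that at least $P/4$ threads are eager with probability at least $4/5$. By Lemma~\ref{lem:collapse},
\[
\Ex N_t+\Ex N_{t+u}\ge \frac P4\,\Pro(N_t>P/4)+\frac45\cdot\frac{P}{50}e^{-C_\lambda\tau}\,\Pro(N_t\le P/4).
\]
Averaging over $t$ gives $\Nb\ge Pe^{-C_\lambda\tau}/125$.
\end{proof}

Only the first $m$ delays enter this proof. It therefore also applies to exponential back-off whose maximum window grows with $P$.

\subsection{Failure-driven Policies}

A \emph{failure-driven} policy runs the ordinary retry loop, and may sleep after each failed CAS. It then either reads again or reuses the value returned by the failure. These choices, and the pauses, may depend on $P$, $\lambda$, the identity of the thread, its private coins, and the outcomes of all its CASs in this and earlier operations. The sliding-window scheme of~\cite{ART16} is of this kind when each thread keeps a window of its own retries.

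\begin{theorem}\label{th:log}
In the steady environment of any rate $\lambda>0$, every failure-driven policy has mean latency $\Omega(\log P)$. The implied constant depends only on $\lambda$ and $\cw$.
\end{theorem}
\begin{proof}
Let $\tau=\lfloor(\ln P)/(2C_\lambda)\rfloor$. At the end of each slot $t$, one of the following holds:
\begin{enumerate}
\item $N_t>P/4$;
\item at least $P/4$ threads are $\tau$-eager;
\item $N_t\le P/4$, and at least $P/2$ threads in the parallel section are not eager.
\end{enumerate}
We show that in the third case, with probability at least a constant $\kappa>0$, an operation starts in slot $t+1$ and contributes at least $\tau/2$ to $\sum_{t'}N_{t'}$.

Let $a=1-e^{-\lambda/2}$. With probability at least $a$, a thread that is not eager starts an operation $X$ in slot $t+1$. If $X$ fails $m$ times, one of its sleeps exceeds $\tau-\cw-1\ge\tau/2$. Stop the process at time $t+\tau$, or earlier if fewer than $P/2$ threads remain in the parallel section. Until then, some operation starts in each slot with probability at least $a$.

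Consider a slot in which $X$ obtains the value for its next CAS. Each of the following events has the stated conditional probability, if we count stopping as a favorable outcome.
\begin{itemize}
\item Another operation $X'$ starts in the next slot: at least $a$.
\item The Read of $X'$ is served before the CAS of $X$: at least $1/2$.
\item In each slot of the critical work of $X'$, some operation starts and $X$ is not served: at least $(a/2)^{\cw}$.
\item The CAS of $X'$ is served before that of $X$: at least $1/2$.
\end{itemize}
If all four occur, then either $X'$ succeeds or another success has invalidated it. In both cases $X$ fails. So with probability at least $2\kappa:=a\bigl((a/2)^{\cw+1}/2\bigr)^m$, the operation $X$ starts and either fails $m$ times or is unfinished when we stop. Stopping early requires $P/4$ starts in $\tau$ slots, which has probability at most $4\lambda\tau/P\le\kappa$. This proves the claim.

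We now average over $t$, using Lemma~\ref{lem:collapse} in the second case. The frequencies of the three cases sum to at least $1$, so
\[ 1\le\Nb\left(\frac4P+\frac{50}{\sqrt P}+\frac2{\kappa\tau}\right). \]
Hence $\Nb=\Omega(\log P)$.
\end{proof}

\section{Timed Back-off}\label{sec:up}

\subsection{The Policy}

Fix $\rho\in[1/2,1)$ and a large integer $c_0=c_0(\rho)$. Let $c=\max(\cw,c_0)$. If $\cw<c_0$, the thread idles so that its critical work takes exactly $c$ slots. We assume throughout that
\[ \lambda\le\frac{\rho}{c+2}. \]
The policy uses thresholds $K_i$ and durations $D_i$. They are defined by
\[ D_0=\lceil c^{3/2}\rceil,\qquad K_0=c^7,\qquad s_1=c^B, \]
and, for $i\ge1$, by
\[ K_i=s_i^A,\qquad D_i=K_i^3,\qquad s_{i+1}=\lceil\exp(s_i^6)\rceil. \]
The integer $A$ is an absolute constant, chosen in Lemma~\ref{lem:tail}. The integer $B\ge70$ depends on $\rho$ and is chosen in Lemma~\ref{lem:base}. We choose $c_0$ last. In particular, for all $i\ge1$,
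\begin{equation}\label{eq:sep}
\max(c,\;K_{i-1},\;D_{i-1},\;\ln D_i)\le s_i^{1/10}.
\end{equation}
Below, $o(1)$ denotes a quantity that tends to $0$ as $c\to\infty$, uniformly in $i$ and in the state.

\begin{figure}[ht]
\hrule
\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=\kill
$\ell\leftarrow0$\\
\textbf{loop}\\
\>restart the stopwatch $\mathit{age}$\\
\>\textbf{repeat}\\
\>\>$v\leftarrow\mathsf{Read}(\AP)$\\
\>\>\textbf{if} this Read waited at most $K_0$ slots\\
\>\>\>\>\textbf{or} the operation has now read $v$ in three different visits \textbf{then}\\
\>\>\>\textbf{if} $\mathsf{CAS}(\AP,v,\mathsf{Critical\_Work}(v))$ \textbf{then return}\\
\>\>$\mathit{hold}\leftarrow(\ell\ge1)$ \textbf{and} $(\mathit{age}\le D_\ell^2)$ \textbf{and} (this visit has seen no change of $\AP$)\\
\>\textbf{until} $\mathit{age}>D_0$ \textbf{and not} $\mathit{hold}$\\
\>$\ell\leftarrow\min\{j\ge1:\mathit{age}\le K_j\}$\\
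\>sleep, waking up in each following slot with probability $1/D_\ell$
\end{tabbing}
\hrule
\caption{One operation under the timed policy}\label{fig:pol}
\end{figure}

The policy is shown in Figure~\ref{fig:pol}. One execution of the repeat loop is a \emph{visit}. Its \emph{age} is the number of its slots so far, including the current one. A visit sees a change if two of its Reads differ or one of its CASs fails. A Read is \emph{fast} if it waits at most $K_0$ slots, and \emph{slow} otherwise. We call $\ell$ the \emph{level}. An operation is a \emph{novice} while $\ell=0$, and a \emph{veteran} afterwards. Outside its sleeps and its critical work, an operation always has a request pending.

\begin{lemma}\label{lem:lf}
The policy is lock-free under any scheduler, provided that the stopwatch of a thread that keeps taking steps keeps advancing without bound.
\end{lemma}
\begin{proof}
Suppose that from some point on no CAS succeeds, while some operation takes infinitely many steps. Each of its visits ends, by the tests on $\mathit{age}$, and each sleep has a finite length that can be drawn in advance. So the operation reads the final value of $\AP$ in three visits. It then performs a CAS with this value, which succeeds. This is a contradiction.
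\end{proof}

\subsection{Formalization}

We study the levels up to $i$ in isolation. An \emph{$i$-system} consists of $\AP$, the arbiter, and a varying population of operations that follow the policy. Operations enter from outside, either as novices or as veterans with $\ell>i$, and begin a visit when they enter. Entries are decided by coins as in a dynamic environment, with rate at most $\lambda$ for novices and at most $\eta$ for veterans. We require $\lambda+\eta\le1/100$. An operation \emph{leaves} when it succeeds or goes to sleep at a level above $i$. We write $Y$ for the population, sleepers included. All our estimates are uniform in the entry rule, so they can be applied at stopping times.

These systems are nested. In an $i$-system with $i\ge1$, let $Z$ be the number of operations asleep at level $i$. While $Z\le z$, the other operations form an $(i-1)$-system with veteran rate at most $\eta+z/D_i$. We call it the \emph{inner system}. Formally, we suppress the wake-ups from level $i$ once $Z$ exceeds $z$, and use the resulting process only on events on which this does not happen.

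If an $i$-system is empty at the end of a slot, the next slot begins an \emph{excursion}. The excursion lasts until the first slot at whose end the system is empty, so it has length $1$ if nobody enters. It is \emph{good} if it lasts at most $T_i$ slots and all its operations succeed. Here
\[ T_0=s_1,\quad \varepsilon_0=\frac1{4D_1^2},\qquad\text{and}\qquad T_i=D_i^2,\quad\varepsilon_i=\exp(-s_i^7)\quad(i\ge1). \]
For every $i$ we have $T_i\le s_{i+1}$ and $\varepsilon_iD_{i+1}^2\le1/4$. We prove two properties by induction on $i$.

\begin{description}
\item[$(R_i)$] If $\eta\le1/K_{i+1}$, then from every state with $Y\le D_i^3$, an $i$-system becomes empty within $s_{i+1}$ slots with probability at least $1/s_{i+1}$.
\item[$(E_i)$] If $\eta\le2/s_{i+1}$, then an excursion of an $i$-system is good with probability at least $1-\varepsilon_i$.
\end{description}

For $i\ge1$, congestion at level $i$ thus arises with probability at most $\exp(-s_i^7)$, whereas each attempt to clear it succeeds with probability at least about $\exp(-s_i^6)$. The induction rests on this gap.

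\subsection{Draining a Large Population}

Consider an $i$-system. A visit is \emph{old} if its age exceeds $D_i$. When an old visit ends, its operation leaves. A visit is \emph{holding} if it belongs to a veteran, its first Read has been served, no CAS has succeeded since then, and its age is at most $D_\ell^2$. At most one visit becomes holding per slot, and just after a success no visit is holding.

A service is \emph{useful} if it goes to an old visit that is not holding. An operation receives at most three useful services before it leaves: the first Read of the visit, one further Read, and one CAS. After a third one it has left. Give three tokens to every operation that is present initially or enters later. Remove one token at each useful service, and remove the rest when the operation leaves. The number $\Phi$ of tokens then satisfies
\[ Y\le\Phi\le3Y. \]

A window of slots is \emph{$\sigma$-regular} if at most $\sigma$ operations enter in each slot, and no operation stays asleep for $\sigma$ consecutive slots of the window. A window of $w$ slots that begins with $y$ operations fails to be regular with probability at most
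\begin{equation}\label{eq:reg}
we^{1-\sigma}+(y+w)e^{-\sigma/D_i}.
\end{equation}
At most one operation falls asleep per slot. After the first $\sigma$ slots of a regular window, there are therefore at most $\sigma$ sleepers, and at most $2\sigma$ visits begin per slot. After $\sigma+a$ slots, at most $2\sigma a$ visits have age at most $a$. If the system is initially empty, these bounds hold throughout. Finally, at most $c$ operations are in their critical work at any time, since their Reads were served in different slots.

\begin{lemma}\label{lem:drain}
There is an absolute integer constant $C$ with the following property. Let $a\ge1$, and start an $i$-system in any state with $Y=y>D_i^3$. With probability at least $y^{-C}$, it reaches $Y\le D_i^3$ within $18y$ slots, and at most $aD_i\ln^5y$ visits of duration at most $a$ end in the meantime.
\end{lemma}
\begin{proof}
We proceed in rounds. Suppose that a round starts with $\Phi=\phi>D_i^3$. Put $\tau=\lfloor\phi/1000\rfloor$ and $\sigma=\lceil D_i\ln^2\phi\rceil$. By~\eqref{eq:reg} and Lemma~\ref{lem:ch}, with probability $1-o(1)$ the next $2\tau$ slots are $\sigma$-regular and contain at most $\tau/20$ entries. While this lasts, $330\tau\le Y\le2\phi$.

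The first phase of the round ends as soon as at most $\tau$ visits are holding. We claim that it ends within $\tau$ slots with probability at least an absolute constant. During this phase, consider a pair of consecutive slots. With probability at least $(\tau-c)/(4\phi^2)$, a holding visit is served in the first slot and, if it posts another Read, is served again in the second. It has then either succeeded or started the critical work on the current value. The chance that this happens in one of $\lfloor\tau/4\rfloor$ disjoint pairs, unless the phase has already ended, is bounded below by an absolute constant. So is the chance that the resulting CAS is served within $\tau/4$ slots of its posting. By that time some CAS has succeeded, which ends the phase. This proves the claim.

The second phase consists of the next $\tau$ slots, in which at most $2\tau$ visits are holding. After the first $\sigma+D_i=o(\tau)$ slots of the round, at most $\sigma+c+2\sigma D_i\le\tau$ operations are asleep, in their critical work, or in a visit that is not old. Each service is then useful with probability at least $0.99$. By Lemma~\ref{lem:ch}, except with probability $o(1)$, there are at least $0.49\tau$ useful services. Entries add at most $0.15\tau$ tokens, so the round decreases $\Phi$ by at least $\tau/3$.

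After the first $\sigma+a$ slots of the round, a slot serves a visit of age at most $a$ with probability at most $2\sigma a/(300\tau)$. By Markov's inequality, except with probability $o(1)$, at most $\sigma+a+\sigma a\ln\phi$ visits of duration at most $a$ end in the round.

All these conclusions hold together with probability at least an absolute constant. Starting from $\Phi=3y$, we reach $\Phi\le D_i^3$ after $O(\ln y)$ such rounds, which use at most six slots per token removed. Multiplying the probabilities and adding the counts gives the lemma.
\end{proof}

\subsection{The Lowest Level}

A $0$-system has no sleepers. As long as its Reads are fast, it runs the plain retry loop with a time limit. This is the only place where we use the value of $\rho$.

\begin{lemma}\label{lem:base}
For a suitable $B=B(\rho)$, properties $(R_0)$ and $(E_0)$ hold.
\end{lemma}
\begin{proof}
Assume $\eta\le2/s_1$, so that the total entry rate is at most $\rho/c$. Let $\theta=(1-\rho)/3$. Call a window \emph{$k$-smooth} if each interval of $w$ slots in it contains at most $(1-2\theta)w/c+k$ entries. By Lemma~\ref{lem:ch}, a window of length $W$ fails to be $k$-smooth with probability at most $We^{-\gamma k}$, where $\gamma=\gamma(\rho)>0$.

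\emph{A contraction.} Let $Y_t>0$ be the population at the end of slot $t$, and let $w$ be the age of the oldest visit. Suppose that the last $w$ slots are $k$-smooth, with
\[ k\le c^{1/4},\qquad w\le10D_0,\qquad Y_{t-w}\le c^{3/4}. \]
At most $2c^{3/4}$ operations are present during these slots. Since $w<K_0$, each of them has at most one slow Read served in this time, so it makes at most $2w/c+3$ accesses. Hence at most $\theta w+c$ of the slots are busy. The oldest visit spends all the other slots in critical work. Every period of its critical work except the last has led to a failed CAS, and these failures are caused by different successes. So there have been at least $(1-\theta)w/c-2$ successes. This gives the first inequality below. The second follows from it, because $Y_t\le w/c+k$:
\begin{equation}\label{eq:con}
Y_t+\theta w/c\le Y_{t-w}+k+2,\qquad (1+\theta)Y_t\le Y_{t-w}+2k+2.
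\end{equation}

\emph{Recovery.} Start with $Y\le D_0^3\le c^5$, and let $k=(8/\gamma)\ln c$. With probability at least $1/2$, the first $4c^6$ slots are $k$-smooth. Every Read posted and served within the first $c^7$ slots is fast. The first CAS at an age above $D_0$ ends a visit, so each operation makes at most $3\sqrt c$ accesses in these slots.

A run of $r$ busy slots that begins with $y$ operations therefore satisfies
\[ r\le3\sqrt c\,(y+r/c+k). \]
The initial run has length at most $c^6$. Every later run follows an idle slot, so it begins with $y\le c$ and has length at most $4D_0$. It follows that, from slot $2c^6$ on, all ages are at most $D_0+c+8D_0\le10D_0$, and hence $Y\le c^{3/4}$. So~\eqref{eq:con} applies between slots $3c^6$ and $4c^6$. Iterating it backwards gives $Y_{4c^6}\le(2k+3)/\theta$.

If nobody enters from then on, each remaining operation fails $O(k)$ times, and the system is empty after $O(kc)$ slots. The probability that nobody enters in that time is $e^{-O(k)}$. Thus the system empties within $c^7$ slots with probability at least $c^{-B'}$, for an integer $B'=B'(\rho)$. Setting $B=B'+70$ proves $(R_0)$.

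\emph{Excursions.} Start from the empty state, let $k=c^{1/4}$, and suppose that the first $s_1$ slots are $k$-smooth. Induction on $t$ in~\eqref{eq:con} shows that $Y_t\le(2k+2)/\theta$ and that all ages are $O(c^{5/4})$, which is less than $D_0$. So no visit ends without success. Moreover, the recovery estimate applies at the beginning of every block of $c^7$ slots. The excursion therefore fails to be good with probability at most
\[ s_1e^{-\gamma c^{1/4}}+\exp\bigl(-s_1c^{-7-B'}\bigr). \]
This is at most $\varepsilon_0$ for large $c$, because $D_1$ is a fixed power of $c$.
\end{proof}

\subsection{Recovery}

We now show how the veterans clear a congested level.

\begin{lemma}\label{lem:rec}
For $i\ge1$, property $(E_{i-1})$ implies $(R_i)$.
\end{lemma}
\begin{proof}
Write $s,K,D$ for $s_i,K_i,D_i$, and $K',D'$ for $K_{i-1},D_{i-1}$. We use~\eqref{eq:sep} freely. Note that $\eta\le D^{-4}$, and recall that $Z$ counts the sleepers at level $i$.

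\emph{Step 1: settling.} Let $sD$ slots pass. With probability $1-o(1)$, nobody sleeps through all of them, nobody below level $i$ sleeps through the last $s$ of them, and at most $D^3$ operations enter. Then $Y\le2D^3$ and $Z\le sD$, and at most $s$ operations are asleep below level $i$.

\emph{Step 2: freezing the word.} The aim of this step is to reach $Z\le D/(2s)$ with $Y\le3D^3$, so assume $Z>D/(2s)$. We define a modified process, show that it reaches this aim with probability at least $1/2$, and then compare it with the true process.

The modified process begins with a \emph{prelude} of $s$ slots. In its first slot, we condition on exactly $s^4$ sleepers waking up from level $i$. One of them is served at once, so its Read is fast, and its CAS is served as soon as it is posted. Thus some CAS succeeds during the prelude. Call the operations served in the prelude \emph{witnesses}. There are at most $s$ of them, and nobody else has read the value $v$ that $\AP$ holds at the end of the prelude.

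Next comes a \emph{freeze} of $sD$ slots. A request is \emph{barred} if it belongs to a witness or its wait so far is at most $K'$. In the freeze, the arbiter chooses uniformly among the unbarred requests whenever there is one. All other random choices are unchanged.

In the modified process, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] No veteran enters from outside, and $Y\le3D^3$ throughout.
\item[(b)] At most $s^2$ visits begin in each slot other than the first slot of the prelude.
\item[(c)] For every $t\le sD$, at least $\min(t,D)/(16s)-s$ further sleepers have woken up from level $i$ by the $t$-th slot of the freeze.
\item[(d)] Every operation asleep at level $i$ when the freeze begins wakes up during the freeze.
\end{enumerate}
Items (a) and (d) follow from the entry rates and a union bound. For (b), with probability $1-o(1)$ nobody below level $i$ sleeps for $s$ consecutive slots, so there are never more than $2s$ such sleepers. Also $Z\le3sD$ throughout. The conditional mean of the number of new visits in a slot is then at most $6s$, and Lemma~\ref{lem:ch} applies. For (c), at least $D/(4s)$ sleepers remain at level $i$ after the first slot. They wake up independently, each by the $t$-th slot of the freeze with probability at least $\min(t,D)/(2D)$. Apply Lemma~\ref{lem:ch} and a union bound over $t$.

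Assume (a)--(d). Apart from the first requests of new visits, at most two requests are posted per slot. So each slot of the freeze has at most $K'(s^2+2)+s\le s^3$ barred requests. We claim that no CAS succeeds in the freeze, and that its $t$-th slot has at least
\[ \alpha_t=s^3+\frac{\min(t,D)}{16s} \]
unbarred requests.

Suppose that this holds before slot $t$. Then only unbarred requests have been served in the freeze. Every Read served in it was slow and returned $v$. Every visit that ended in it lasted more than $K'$ slots, and so led to a level of at least $i$. An operation that is not a witness can proceed to a CAS with $v$ only after reading $v$ in three visits. By (a), the second of these visits would have $\ell=i$. But that visit began in the freeze, has seen no change, and has age at most $D^2$, so it cannot have ended. Hence no unbarred CAS can succeed. For the same reason, every non-witness that has woken up from level $i$ since the prelude began is still in that visit, with a Read pending. By (c), there are at least $s^4-2s+\min(t,D)/(16s)$ such operations, and at most $s^3$ of them are barred. The claim follows.

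We have
\begin{equation}\label{eq:sum}
\sum_{t\le sD}\frac1{\alpha_t}\le16s(1+\ln D)+16s^2\le20s^2.
\end{equation}
In a slot $t>K$ of the freeze, at most $Ks^2$ visits have age at most $K$, so one of them is served with probability at most $Ks^2/\alpha_t$. By~\eqref{eq:sum} and Markov's inequality, with probability $1-o(1)$ at most $Ks^5$ visits of duration at most $K$ end in the freeze. Only such visits lead to level $i$. With (d), this gives $Z\le Ks^5\le D/(2s)$ at the end of the freeze.

It remains to compare the two processes on this event. The prescribed number of wake-ups has true probability at least
\[ \left(\frac{Z}{s^4D}\right)^{s^4}\left(1-\frac1D\right)^{Z}\ge(2s^5)^{-s^4}e^{-2s}\ge e^{-s^5}. \]
The two prescribed services cost a factor of at least $(3D^3)^{-2}$. In slot $t$ of the freeze, the ratio of the true to the modified probability of the arbiter's choice is at least $\alpha_t/(\alpha_t+s^3)\ge e^{-s^3/\alpha_t}$. By~\eqref{eq:sum}, the true process reaches the aim of Step 2 with probability at least $e^{-22s^5}$.

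\emph{Step 3: emptying the inner system.} While $Z\le D/s$, the inner system has veteran rate at most $2/s$. If its population exceeds $D'^3$, apply Lemma~\ref{lem:drain} to it with $a=K$. With probability at least $(3D^3)^{-C}$, its population falls to some $y\le D'^3$ within $54D^3$ slots, and at most $Ks$ operations go to sleep at level $i$ in the meantime.

We remove these $y$ operations one at a time. Pick one, and for $2c+4$ slots require that nobody enters the inner system, that the chosen operation wakes up at once if it is asleep, and that it is served whenever it has a request pending. Unless it leaves first, it performs a fast Read and the ensuing CAS, so some operation succeeds. This needs at most one wake-up and four services, and has probability at least $0.99^{2c+4}/(y^4D')$. All $y$ operations thus leave with probability at least $e^{-s}$. Throughout this step, $Z\le D/(2s)+Ks+y\le D/s$.

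\emph{Step 4: serving the remaining sleepers.} By $(E_{i-1})$, all inner excursions that begin in the next $sD$ slots are good, except with probability at most $D^2\varepsilon_{i-1}\le1/4$. In that case $Z$ does not increase. With probability $1-o(1)$, all the sleepers wake up in these slots. The $i$-system is then empty when the last of these excursions ends.

The four steps take at most $D^4\le s_{i+1}$ slots. They all succeed with probability at least $e^{-s^6}\ge1/s_{i+1}$.
\end{proof}

\subsection{Excursions}

Repeated attempts at recovery make very long excursions unlikely.

\begin{lemma}\label{lem:tail}
Let $A=12C+23$, and assume $(R_i)$. If $\eta\le1/K_{i+1}$, then an excursion of an $i$-system lasts more than $K_{i+1}$ slots with probability at most $\exp(-s_{i+1}^8)$.
\end{lemma}
\begin{proof}
Write $s=s_{i+1}$ and $K=K_{i+1}=s^A$, and let $\sigma=s^{10}$. Except with probability $e^{-s^9}$, the first $K$ slots are $\sigma$-regular and at most $\sigma$ veterans enter in them.

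While this lasts, count the operations that are asleep, are in their critical work, have entered as veterans, or are in a visit of age at most $D_i^2$. There are at most $2\sigma+c+2\sigma D_i^2\le s^{11}$ of them. Every other operation has a request pending, and its visit is old and not holding. So whenever $\Phi\ge6s^{11}$, the next service is useful with probability at least $1/2$.

Suppose that $\Phi$ exceeds $s^{12}$ at some time, and consider the $w$ slots since it was last below $6s^{11}$. With $k=s^{12}/10$, these slots contain more than $w/50+k$ entries or fewer than $(w-1)/4-k$ useful services. By Lemma~\ref{lem:ch} and a union bound over their starting point, this has probability at most $2Ke^{-k}$.

Divide the $K$ slots into blocks of length $19s^{12}$. There are at least $s^{A-13}$ blocks. If a block begins with $Y\le s^{12}$, then Lemma~\ref{lem:drain} and $(R_i)$ show that the system empties during it with probability at least $s^{-12C-1}$. The probability that all blocks begin in this way and none empties the system is at most $\exp(-s^{A-12C-14})=e^{-s^9}$. The three error terms sum to at most $e^{-s^8}$.
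\end{proof}

\begin{lemma}\label{lem:exc}
For $i\ge1$, properties $(E_{i-1})$ and $(R_{i-1})$ imply $(E_i)$.
\end{lemma}
\begin{proof}
Write $s,K,D$ for $s_i,K_i,D_i$. While $Z\le K^2/2$, the inner system has veteran rate at most $\eta+1/(2K)\le1/K$. Both $(E_{i-1})$ and Lemma~\ref{lem:tail} then apply to it.

Consider the inner excursions that begin in the first $D^2$ slots. All of them last at most $K$ slots, except with probability $D^2e^{-s^8}$. Fewer than $s^8$ of them fail to be good, except with probability $(D^2\varepsilon_{i-1})^{s^8}\le4^{-s^8}$. On these events no visit lasts more than $K$ slots, so nobody is sent above level $i$. Moreover, at most $s^8K\le K^2/2$ sleeps at level $i$ begin, so the bound on $Z$ is respected. Except with probability $s^8Ke^{-s^8}$, each of these sleeps lasts at most $s^8D$ slots.

Thus $Z>0$ during at most $s^{16}KD$ slots. The rest of the excursion consists of at most $s^8K+1$ stretches with $Z=0$. Each stretch has length at most $K$, since the excursion ends as soon as $Z=0$ and the inner system is empty. The total length is less than $D^2$, so the excursion is good. The error terms sum to at most $e^{-s^7}$.
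\end{proof}

\subsection{Latency and Throughput}

\begin{theorem}\label{th:main}
For every $\rho<1$ there is $c_0$ such that the following holds, in the model of Section~\ref{sec:pre}, for every $\cw$. There is a fixed policy, using a private stopwatch and lock-free in the sense of Lemma~\ref{lem:lf}, and there are constants $C_1,C_2,\dots$ depending only on $\rho$ and $\cw$, such that for every $P$, every dynamic environment of rate
\[ \lambda\le\frac{\rho}{\max(\cw,c_0)+2}, \]
every slot $t$ and every integer $r\ge1$,
\[ \Ex N_t^r\le C_r\qquad\text{and}\qquad\Ex\Lambda_t^r\le C_r. \]
Here $\Lambda_t$ is the largest total duration of an operation in progress in slot $t$, or $0$ if there is none. In particular, in the steady environment of such a rate $\lambda>0$, the mean latency is $O(1)$ and the throughput is $\lambda(1-O(1/P))$.
\end{theorem}
\begin{proof}
We may assume $\rho\ge1/2$, and we use the policy of Figure~\ref{fig:pol}. By Lemmas~\ref{lem:base}, \ref{lem:rec} and~\ref{lem:exc}, property $(E_i)$ holds for every $i$.

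Starting from an empty state, the whole system coincides with an $i$-system with $\eta=0$ until somebody is sent above level $i$. So, given the past, an excursion of the whole system lasts more than $T_i$ slots with probability at most $\varepsilon_i$, for every $i$. Its length is therefore stochastically dominated by an integer variable $L$, whose law depends only on $\rho$ and $\cw$, with
\[ \Ex L^r\le T_0^r+\sum_{i\ge0}\varepsilon_iT_{i+1}^r. \]
For $i\ge1$, the $i$-th term is at most $\exp(-s_i^7+7Ar\,s_i^6)$, so the series converges for every $r$.

Every operation of an excursion starts and finishes within it, and needs a slot of its own to succeed. Both $N_t$ and $\Lambda_t$ are thus at most the length of the excursion that contains slot $t$. If this excursion began in slot $t-u$, its length exceeds $u$. The $r$-th moment of its length is hence at most
\[ \sum_{u\ge0}\Ex\bigl[L^r\mathbf 1_{L>u}\bigr]=\Ex L^{r+1}=:C_r. \]
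The last statement follows from $\Nb\le C_1$ and $T=\lambda(1-\Nb/P)$.
\end{proof}

\section{Conclusion}

For a retry loop with serialized accesses, random arbitration and a fixed admissible load, the best latency of a fixed policy drops from $\Omega(P)$ to $O(1)$ once threads can time their own accesses. Counting failures cannot replace the stopwatch, even with knowledge of $P$ and memory across operations.

The policy establishes what is possible and is not a practical proposal: its thresholds grow as a tower, and its recovery waits for a rare event. We do not know whether polynomially spaced thresholds suffice, or whether loads near the hardware limit can be supported when the critical work is short. We have not treated overload, other arbitration rules or operations with helping, and we do not claim that the bound of Theorem~\ref{th:log} is tight.

\begin{thebibliography}{99}
\bibitem{Ald} D. Aldous. Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels. \emph{IEEE Trans. Inf. Theory} 33, 1987.
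\bibitem{ACS} D. Alistarh, K. Censor-Hillel and N. Shavit. Are lock-free concurrent algorithms practically wait-free? \emph{STOC}, 2014. arXiv:1311.3200.
\bibitem{And} T. Anderson. The performance of spin lock alternatives for shared-memory multiprocessors. \emph{IEEE Trans. Parallel Distrib. Syst.} 1, 1990.
\bibitem{ART15} A. Atalar, P. Renaud-Goud and P. Tsigas. Analyzing the performance of lock-free data structures: a conflict-based model. \emph{DISC}, 2015. arXiv:1508.03566.
\bibitem{ART16} A. Atalar, P. Renaud-Goud and P. Tsigas. How lock-free data structures perform in dynamic environments: models and analyses. \emph{OPODIS}, 2016. arXiv:1611.05793.
\bibitem{BB} N. Ben-David and G. Blelloch. Analyzing contention and backoff in asynchronous shared memory. \emph{PODC}, 2017.
\bibitem{BBF} M. Bender, G. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman and R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.
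\bibitem{BFGY} M. Bender, J. Fineman, S. Gilbert and M. Young. How to scale exponential backoff. \emph{SODA}, 2016. arXiv:1402.5207.
\bibitem{BKKP} M. Bender, T. Kopelowitz, W. Kuszmaul and S. Pettie. Contention resolution without collision detection. \emph{STOC}, 2020. arXiv:2004.08039.
\bibitem{BACZ} N. Bronson, A. Aghayev, A. Charapko and T. Zhu. Metastable failures in distributed systems. \emph{HotOS}, 2021.
\bibitem{DHM} D. Dice, D. Hendler and I. Mirsky. Lightweight contention management for efficient compare-and-swap operations. \emph{Euro-Par}, 2013. arXiv:1305.5800.
\bibitem{Gacs} P. G\'acs. Reliable computation with cellular automata. \emph{J. Comput. Syst. Sci.} 32, 1986.
\bibitem{GL} L. A. Goldberg and J. Lapinskas. The instability of all backoff protocols. arXiv:2602.21315, 2026.
\bibitem{GMPS} L. A. Goldberg, P. MacKenzie, M. Paterson and A. Srinivasan. Contention resolution with constant expected delay. \emph{J. ACM} 47, 2000.
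\bibitem{Her} M. Herlihy. A methodology for implementing highly concurrent data objects. \emph{ACM Trans. Program. Lang. Syst.} 15, 1993.
\bibitem{Jain} R. Jain. A delay-based approach for congestion avoidance in interconnected heterogeneous computer networks. \emph{Comput. Commun. Rev.} 19, 1989.
\bibitem{RU} P. Raghavan and E. Upfal. Stochastic contention resolution with short delays. \emph{SIAM J. Comput.} 28, 1998.
\end{thebibliography}

\end{document}
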